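# Sequential change-point detection with concave log-likelihoods: family-free thresholds and non-asymptotic delay bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential detection of a change between two unknown distributions of a $d$-dimensional model, from independent observations. In one-dimensional exponential families, the generalized likelihood ratio (GLR) test admits a threshold that does not depend on the family. We show that no such threshold exists in dimension two, and that a modified test has one in every dimension. The modification cuts each side of a candidate change into blocks, then discards the $d+1$ largest and the $d+1$ smallest block log-likelihood ratios. One explicit threshold then controls false alarms over an infinite horizon in every model whose log-likelihood is finite and concave in the parameter. For piecewise i.i.d. data, we bound the detection delay in finite time.

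In every exponential family the test is close to uniformly optimal. Take any strategy that guarantees a given delay for all change times in a range $[T/2,T]$, with $\ln(1/\delta)$ increased by $O_\varepsilon(d)$ and an iterated logarithm. Our test matches it at level $\delta$, up to a factor $1+\varepsilon$ and $O_\varepsilon(d)$ extra observations on each side of the change. No constant depends on the family. The main tool is a Laplace method whose prior is built from the data through Helly's theorem.

## 1. Change-point setups

Observations $Y_1,Y_2,\dots$ arrive one at a time. Their distribution may change after an unknown time $\tau$, and we want to raise an alarm soon after $\tau$ but not before. The case of known distributions goes back to Page (1954) and Lorden (1971). For two unknown members of an exponential family, Lai and Xing (2010) proved asymptotic optimality results. Maillard (2019) asked for guarantees at every sample size and confidence level, and studied them for a change of mean under sub-Gaussian noise. That paper leaves arbitrary parametric families open, and points to dimensions above one as the main difficulty. This is the question we address.

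**GLR.** An exponential family has densities $p_\theta(y)=\exp(\langle\theta,F(y)\rangle-\psi(\theta))$, where $\theta$ ranges over a convex set $\Theta\subset\mathbb R^d$ on which $\psi$ is finite. We require nothing else of it. With $\ell_i(\theta)=\ln p_\theta(Y_i)$, the GLR statistic at time $t$ for a change after time $s$ is

$$G^{\rm GLR}_{s,t}=\inf_{\theta}\sup_{\theta'_0,\theta'_1}\Big\{\sum_{i\le s}\big(\ell_i(\theta'_0)-\ell_i(\theta)\big)+\sum_{s<i\le t}\big(\ell_i(\theta'_1)-\ell_i(\theta)\big)\Big\}.\tag{1}$$

**Thresholds.** Suppose that $d=1$ and that there is no change. At the true $\theta$, each of the two maximized sums exceeds $x$ with probability at most $2e^{-x}$, by Chernoff's bound. A union bound then gives a *family-free* threshold, meaning one that is valid in all families of the given dimension. Kaufmann and Koolen (2021) give refined inequalities of this kind.

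For $d\ge2$ the available thresholds involve the family. The boundary crossing bounds of Maillard (2018) contain class-dependent constants. Chowdhury et al. (2023) control false alarms in minimal exponential families through an information gain that depends on the family, the data and a reference parameter.

**Delay and false alarms.** We use the following criteria, adapted from Maillard (2019).

**Definition 1 (Uniformly-good strategies).** A strategy is $\delta$-*uniformly-good* if, for i.i.d. data from any $P_\theta$, it raises an alarm with probability at most $\delta$. It has *delay at most $n$ at level $\gamma$* for a change from $P_0$ to $P_1$ after time $\tau$ if, under this change, it raises an alarm by time $\tau+n$ with probability at least $1-\gamma$.

A uniformly optimal strategy would have the smallest delay among uniformly-good strategies, for all changes at once.

## 2. Outline and contributions

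Throughout, $d\ge1$ and $q=d+1$.

**Assumption 1 (Concave log-likelihood).** The set $\Theta\subset\mathbb R^d$ is convex and the observations are independent. Each $\ell_i:\Theta\to\mathbb R$ is a concave function determined by $Y_i$.

We say that $\theta$ *fits* $Y_i$ if

$$\mathbb E\exp\big(\ell_i(\theta')-\ell_i(\theta)\big)\le1\qquad\text{for all }\theta'\in\Theta .$$

In a *likelihood model*, $\ell_i(\theta)=\ln p_\theta(Y_i)$ for positive densities $p_\theta$, and the true parameter fits. Examples include all exponential families, and logistic, probit and Poisson regression. The definition also covers linear regression with $\sigma$-sub-Gaussian noise and non-adaptive covariates: take $Y_i=(X_i,Z_i)$ and $\ell_i(\theta)=-(Z_i-\langle\theta,X_i\rangle)^2/2\sigma^2$.

Section 3 shows that (1) has no family-free threshold in dimension two (Theorem 2). It then proves an inequality for trimmed sums of random concave functions (Theorem 3), and derives a family-free threshold for a trimmed GLR (Theorem 5).

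Section 4 bounds the delay (Theorem 6) and compares it with that of arbitrary procedures (Theorem 9). The main consequence is near uniform optimality in all exponential families (Corollary 10). Section 5 treats streams with many changes. Section 6 gives a Wilks-type bound that does not depend on the sample size. Proofs are in the appendices.

## 3. Concentration of trimmed scan statistics and false alarm probability

We begin with the obstruction.

**Theorem 2 (No family-free threshold for the GLR).** For all integers $1\le s<t$ and all $c,\gamma>0$, there is a two-dimensional exponential family on a finite set such that i.i.d. data from one of its members satisfy $\mathbb P(G^{\rm GLR}_{s,t}\ge c)\ge1-\gamma$.

In the example, one observation on each side receives an arbitrarily large likelihood ratio. This suggests discarding a few terms.

**Trimmed sums.** For $y\in\mathbb R^m$ with $m>2q$ and ordered coordinates $y_{(1)}\le\dots\le y_{(m)}$, let

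$$\mathsf T(y)=y_{(q+1)}+\dots+y_{(m-q)}.$$

This map is continuous and nondecreasing in each coordinate. It satisfies $\mathsf T(uy+v\mathbf 1)=u\mathsf T(y)+(m-2q)v$ for all real $u,v$.

The next result says that, after trimming, a supremum over $\theta$ can be moved outside an expectation at a purely combinatorial cost.

**Theorem 3 (Laplace method with a data-driven prior).** Let $\mathcal B_k$ be finitely many disjoint index sets, of finite sizes $m_k>2q$, and let $\kappa=\sum_k\ln\binom{m_k}{q}$. Let the $f_i$ be independent random concave real functions on a convex set $\Theta\subset\mathbb R^d$. For every nondecreasing convex $\varphi:[0,\infty)\to[0,\infty)$,

$$\mathbb E\,\varphi\Big(e^{-2\kappa}\sup_\theta\exp\sum_k\mathsf T\big((f_i(\theta))_{i\in\mathcal B_k}\big)\Big)\le\sup_{\theta,R}\ \mathbb E\,\varphi\Big(\exp\sum_{i\in R}f_i(\theta)\Big),$$

where $R$ ranges over the sets made of exactly $m_k-2q$ indices from each $\mathcal B_k$.

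**Remark 4 (Amount of trimming).** If fewer than $d$ terms are removed at each end, the inequality fails with any constant depending only on $d$ and the $m_k$. See Appendix B.

### 3.1. Doubly time-uniform concentration

Sums of concave functions are concave, so Theorem 3 applies to blocks of observations. Its cost then depends on the number of blocks and not on their length.

A *block* of length $g\in\{1,2,4,\dots\}$ is a set $\{jg+1,\dots,(j+1)g\}$ with $j\ge0$. For a block $B$, write $L_B=\sum_{i\in B}\ell_i$.

A *scan* at time $t$ consists of a split $s<t$, two block lengths $g_0,g_1$ and two integers $m_0,m_1>2q$. Its left window $\mathcal B_0$ is made of the last $m_0$ blocks of length $g_0$ contained in $[1,s]$. Its right window $\mathcal B_1$ is made of the first $m_1$ blocks of length $g_1$ contained in $(s,t]$. All these blocks must exist. The statistic and threshold of the scan are

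$$G=\inf_\theta\sup_{\theta'_0,\theta'_1}\sum_{k=0,1}\mathsf T\Big(\big(L_B(\theta'_k)-L_B(\theta)\big)_{B\in\mathcal B_k}\Big),\tag{2}$$

$$c=\ln\frac{3s\,\log_2^6(8t)}{\delta\,\min(g_0,g_1)}+3\ln\binom{m_0}{q}+3\ln\binom{m_1}{q}.\tag{3}$$

Call a scan *homogeneous* if a single parameter fits all its observations.

**Theorem 5 (Doubly time-uniform concentration).** Under Assumption 1, for every $\delta\in(0,1)$,

$$\mathbb P\big(\text{at some time, some homogeneous scan has }G\ge c\big)\le\delta .$$

The model enters (3) only through its dimension.

## 4. Non-asymptotic detection delay of the trimmed GLR

The test is

$$\mathrm{tGLR}(t)=\mathbb I\{\text{some scan at time }t\text{ has }G\ge c\}.$$

It is $\delta$-uniformly-good by Theorem 5.

In this section, the $n_0$ observations up to time $\tau$ are i.i.d. with law $P_0$, and the next $n_1$ are i.i.d. with law $P_1$. They are fitted by $\theta_0$ and $\theta_1$ respectively, and $n_0,n_1>2q$. We say that the change is *detected in time* if some scan at time $\tau+n_1$, split at $\tau$ and using only these observations, has $G\ge c$.

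Fix $\varepsilon,\gamma\in(0,1)$. These two numbers enter only the analysis. Put

$$N_k=(1-\varepsilon)(n_k-2q),\qquad b=q\ln\frac{17}{\varepsilon},\qquad \bar c=\ln\frac{\tau\log_2^6(8(\tau+n_1))}{\delta\min(n_0,n_1)}+7b .$$

For $\alpha\in(0,1)$, and with the same function $\ell$ used for all observations, let

$$D_{\alpha,k}(\theta)=-\frac1{1-\alpha}\ln\mathbb E_{P_k}e^{(1-\alpha)(\ell(\theta)-\ell(\theta_k))}\ \ge0 .$$

In a likelihood model with $P_k=P_{\theta_k}$, this is the Rényi divergence $D_\alpha(P_k\|P_\theta)$.

**Theorem 6 (Detection delay).** Under Assumption 1, the change is detected in time with probability at least $1-\gamma$ if, for some $\alpha\in(0,1)$,

$$\inf_\theta\big\{N_0D_{\alpha,0}(\theta)+N_1D_{\alpha,1}(\theta)\big\}\ \ge\ \bar c+\frac{\ln(1/\gamma)+4b}{1-\alpha}.$$

For a change of mean of size $\Delta$ under $\sigma$-sub-Gaussian noise, the left side is at least $\alpha\frac{N_0N_1}{N_0+N_1}\frac{\Delta^2}{2\sigma^2}$. This is the scaling found by Maillard (2019).

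**Discussion of optimality.** For the rest of this section we work in a likelihood model satisfying Assumption 1, with $P_k=P_{\theta_k}$. A limit theorem for a fixed pair $(P_0,P_1)$ does not say when the limit becomes accurate. We therefore compare tGLR with other procedures at finite sample sizes. The benchmark is allowed to know both distributions, the change time and the null parameter.

**Definition 7 (Testable changes).** The change is $(x,y)$-*testable with $(a_0,a_1)$ observations* if, for every $\theta$, some possibly randomized test of $P_\theta^{\otimes(a_0+a_1)}$ against $P_0^{\otimes a_0}\otimes P_1^{\otimes a_1}$ has type I error at most $e^{-x}$ and type II error at most $e^{-y}$. Here $a_0,a_1\ge1$.

Sequential strategies provide such tests, by a pigeonhole argument as in Lai (1998).

**Lemma 8.** Suppose that a $\delta'$-uniformly-good strategy has delay at most $a_1$ at level $\gamma'$ for each of $M$ change times in $[1,a_0]$ that are at least $a_1$ apart. Then the change is $\big(\ln\frac M{\delta'},\ln\frac1{\gamma'+\delta'}\big)$-testable with $(a_0,a_1)$ observations.

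**Theorem 9 (Comparison with all tests).** Suppose that the change is $(x,y)$-testable with $(a_0,a_1)$ observations. It is detected in time with probability at least $1-\gamma$ in each of the following cases.

(i) *Any concave likelihood model.* We have $a_k\le N_k$ for $k=0,1$ and, with $A=\bar c+\ln(2/\gamma)+5b$,

$$x\ge A+\sqrt{5bA},\qquad y\ge\ln(2/\gamma)+5b+\sqrt{5bA}.$$

(ii) *Any exponential family.* We have $(1+\varepsilon)a_k+288/\varepsilon^2\le N_k$ for $k=0,1$, and

$$x\ge\bar c,\qquad y\ge\ln(1/\gamma)+4b,\qquad \min(x,y)\ge(12/\varepsilon)^4 .$$

Part (i) compares with tests run at level $\delta\gamma$ in place of $\delta$. Part (ii) removes this loss, and gives our main conclusion.

**Corollary 10 (Near uniform optimality).** For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Take any exponential family of dimension $d$, two members $P_0,P_1$, integers $a_0,a_1\ge1$, and $\delta\in(0,1)$. Put

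$$\delta'=\frac{\delta\,e^{-Cd}}{\log_2^6(8(a_0+a_1))},\qquad T'=(1+\varepsilon)a_0+Cd .$$

Suppose that some $\delta'$-uniformly-good strategy, possibly designed for $(P_0,P_1)$, has delay at most $a_1$ at level $\delta'$ for every change time in $[a_0/2,a_0]$. Then tGLR, which is $\delta$-uniformly-good, has delay at most

$$\lceil(1+\varepsilon)a_1+Cd\rceil$$

at level $\delta$ for every change time in $[T',2T']$.

There is no condition on the size of the change, the Fisher information, the distance to the boundary of $\Theta$, or the ratio $a_0/a_1$.

**Remark 11 (Scaling).** Fix a concave likelihood model and a pair with $0<\mathrm{KL}(P_1\|P_0)<\infty$. Consider a single change, with $\delta\to0$ and $\tau/\ln(1/\delta)\to\infty$. With probability tending to one, the delay is at most

$$(1+o(1))\frac{\ln(\tau/\delta)}{\mathrm{KL}(P_1\|P_0)}.$$

When $\ln\tau=o(\ln(1/\delta))$, this is the optimal first-order delay of Lai and Xing (2010), obtained here without regularity conditions.

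**Remark 12 (Other work).** Saha and Ramdas (2026) control false alarms over general classes, and prove asymptotic optimality under assumptions on the class. Theorem 9 differs in holding at finite sample sizes with constants free of the model.

Several ingredients are known. Counting the support constraints of a convex program by Helly's theorem is the method of Calafiore and Campi (2005), and is a form of sample compression (Littlestone and Warmuth, 1986). Averaging over small training sets appears in Berger and Pericchi (1996), and evaluating a fitted parameter on held-out data in Wasserman et al. (2020). Min–max criteria built on robust sums are used for estimation by Baraud et al. (2017), Lecué and Lerasle (2020), and Oliveira and Resende (2023). The error trade-off behind Theorem 9(ii) is that of Hoeffding (1965). To our knowledge, Theorem 3 and its consequences for detection are new.

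## 5. Robustness to undetectable changes

Theorems 6 and 9 make no use of the observations before the reference segment, and Theorem 5 covers homogeneous scans wherever they lie. The following is therefore immediate.

**Corollary 13 (Many changes).** Under Assumption 1, let the data be piecewise i.i.d., with each piece fitted by a parameter and with change times $0=\tau_0<\tau_1<\tau_2<\cdots$. Run tGLR without restarting it.

(i) With probability at least $1-\delta$, every scan that ever reaches its threshold contains observations from two different pieces.

(ii) Under their respective assumptions, Theorems 6 and 9 apply to each $\tau_j$, $j\ge1$, with any $2q<n_0\le\tau_j-\tau_{j-1}$ and $2q<n_1\le\tau_{j+1}-\tau_j$. The other changes need not be detectable.

This extends the idea of the robust GLR of Maillard (2019) to all concave models. By (i), each alarm also comes with an interval that contains a change. We do not analyse restart rules.

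## 6. Discussion and extensions

**Without blocks.** Applied to $n$ single observations, Theorem 3 costs a term of order $d\ln(n/d)$. For the untrimmed likelihood ratio such a term can be real: the worst-case quantile in logistic regression with $d\ge3$ has order $d\ln(en/d)+\ln(1/\delta)$ (Chardon et al., 2026). After trimming it disappears, because blocks can be introduced in the proof alone.

**Theorem 14 (Finite-sample Wilks bound).** Let $f_1,\dots,f_n$, with $n>2q$, be independent random concave real functions on a convex set $\Theta\subset\mathbb R^d$. Suppose that $\mathbb Ee^{f_i(\theta)}\le1$ for all $i$ and $\theta$. Then $W=\sup_\theta\mathsf T(f_1(\theta),\dots,f_n(\theta))$ satisfies

$$\mathbb Ee^{\lambda W}\le\Big(\frac{52}{1-\lambda}\Big)^{3d+4},\qquad0<\lambda<1 .$$

By Chernoff's bound, $W\le x+O(d\ln(e+x/d))$ with probability at least $1-e^{-x}$, with an absolute implied constant.

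**Limitations.** The numerical constants are conservative, and we do not claim that an overhead linear in $d$ is optimal for detection. The optimization in (2) is not convex in general, and we give no efficient algorithm for it. The proofs use independence, so regression with adaptively chosen covariates is not covered.

## Conclusion

Beyond dimension one, the GLR cannot be calibrated without knowledge of the family. Removing $d+1$ extreme blocks at each end of each window repairs this in every concave model. The same inequality controls false alarms and missed detections. In exponential families, the resulting test is nearly uniformly optimal at finite sample sizes.

## Appendix A. Uniform bounds from the Laplace method

A concave real function is continuous on the relative interior of $\Theta$. Along a segment from that interior to a point $\theta\in\Theta$, its lower limit is at least its value at $\theta$. Since trimmed sums are monotone and Lipschitz, their suprema, and the infimum in (2), may be taken over a countable dense subset of the relative interior. This settles measurability. By monotone convergence, we may also assume in Theorems 3 and 14 that $\Theta$ is compact and convex and that the $f_i$ are continuous.

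We use Helly's theorem: a finite family of convex subsets of $\mathbb R^D$ with empty intersection has a subfamily of at most $D+1$ members with empty intersection.

Let $\mathsf S(y)$ denote the sum of the coordinates of $y$ other than the $q$ largest.

**Lemma 15 (Pathwise mixture bound).** Let the $f_i$ be continuous concave functions on a compact convex set $\Theta\subset\mathbb R^d$. Let the indices be divided into $r$ groups of sizes $\nu_k+q$, with $\nu_k\ge1$. Let the $E_i$ be independent standard exponential variables. For each set $I$ with $q$ indices in every group, there is a point $\vartheta_I\in\Theta$, determined by $(f_i,E_i)_{i\in I}$ and the $\nu_k$, such that

$$\sup_\theta\exp\sum_k\mathsf S\big((f_i(\theta))_{i\in\text{group }k}\big)\le\sum_I\mathbb E_E\exp\sum_{i\notin I}f_i(\vartheta_I).$$

**Proof.** Write $k(i)$ for the group of $i$. For a set $I$ that meets every group, consider the program

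$$\text{maximize }\sum_k\nu_kh_k\ \text{ over }(\theta,h)\in\Theta\times\mathbb R^r,\quad\text{subject to }f_i(\theta)+E_i\ge h_{k(i)}\ \ (i\in I).$$

Its solutions form a nonempty compact convex set, on which $\theta$ determines $h$. Let $(\vartheta_I,H_I)$ be the unique solution with least $\|\theta\|$. It is a Borel function of $(f_i,E_i)_{i\in I}$. Let $(\vartheta,H)$ be the solution when all indices are used.

We claim that $(\vartheta,H)=(\vartheta_I,H_I)$ for some $I$ with exactly $q$ indices in each group. Let $\mathcal C\subset\Theta\times\mathbb R^r$ consist of the points with a larger objective than $(\vartheta,H)$, and of those with the same objective and smaller $\|\theta\|$. This set is convex, and none of its points satisfies all the constraints. The constraints themselves are compatible. By Helly's theorem in $\mathbb R^{d+r}$, at most $d+r$ constraints therefore already exclude $\mathcal C$.

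These constraints meet every group, since otherwise some $h_k$ could be increased freely. Hence at most $d+1=q$ of them lie in any one group. Adding indices if necessary proves the claim.

Now fix $\theta$, and let $h_k$ be the $q$-th largest value $f_i(\theta)$ in group $k$. The event that $(\theta,h)$ satisfies all the constraints has probability

$$\prod_ie^{-(h_{k(i)}-f_i(\theta))_+}=\exp\Big(\sum_k\mathsf S\big((f_i(\theta))_{i\in\text{group }k}\big)-\sum_k\nu_kh_k\Big).$$

On this event, the claim gives a set $I$ with

$$\sum_k\nu_kH_{I,k}\ge\sum_k\nu_kh_k\qquad\text{and}\qquad E_i\ge H_{I,k(i)}-f_i(\vartheta_I)\ \text{ for all }i\notin I.$$

Fix $I$ and condition on $(E_i)_{i\in I}$. We have $\mathbb P(E_i\ge u)\le e^{-u}$ for every real $u$, and group $k$ has $\nu_k$ indices outside $I$. So the last display has conditional probability at most

$$\exp\Big(\sum_{i\notin I}f_i(\vartheta_I)-\sum_k\nu_kh_k\Big).$$

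Take expectations, sum over $I$, and cancel the factor $\exp(-\sum_k\nu_kh_k)$. □

**Proof of Theorem 3.** The sum $\mathsf T$ equals $\mathsf S$ applied after deleting the $q$ smallest coordinates. Apply Lemma 15, with $\nu_k=m_k-2q$, after each possible deletion of $q$ indices from every group. This gives

$$\sup_\theta\exp\sum_k\mathsf T\big((f_i(\theta))_{i\in\mathcal B_k}\big)\le\sum_{(I,R)}\mathbb E_E\exp\sum_{i\in R}f_i(\vartheta_I).$$

Here $I$ and $R$ are disjoint, and contain respectively $q$ and $m_k-2q$ indices of group $k$. There are $\prod_k\binom{m_k}q\binom{m_k-q}q\le e^{2\kappa}$ such pairs. Divide by $e^{2\kappa}$ and apply Jensen's inequality to $\varphi$. Finally, $\vartheta_I$ is independent of $(f_i)_{i\in R}$, so conditioning on it bounds each expectation by the supremum in the statement. □

**Proof of Theorem 5.** Suppose that $\theta_k$ fits all observations of the window $\mathcal B_k$, and put

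$$W_k=\sup_{\theta'}\mathsf T\big((L_B(\theta')-L_B(\theta_k))_{B\in\mathcal B_k}\big).$$

Theorem 3, with one group and $\varphi(u)=u$, gives $\mathbb Ee^{W_k}\le\binom{m_k}q^2$. The two windows are independent. With $\kappa=\ln\binom{m_0}q+\ln\binom{m_1}q$, Markov's inequality yields

$$\mathbb P(W_0+W_1\ge u)\le e^{2\kappa-u}.\tag{4}$$

For a homogeneous scan we may take $\theta_0=\theta_1$, and then $G\le W_0+W_1$.

It remains to count pairs of windows. Write $g_k=2^{j_k}$ and $i=\lfloor s/g_0\rfloor+\lceil s/g_1\rceil$. Both terms of $i$ are nondecreasing in $s$, so $(i,j_0,j_1,m_0,m_1)$ determines the two windows. Moreover $1\le i\le3s/\min(g_0,g_1)$, $i\le2t$ and $j_k+2\le\log_2(8t)$. Every scan with these five parameters therefore has

$$c\ge\ln\frac{i\log_2^2(4i)\,(j_0+2)^2(j_1+2)^2}{\delta}+3\kappa .$$

By (4) and a union bound, the probability in the theorem is at most

$$\delta\,\Big(\sum_{i\ge1}\frac1{i\log_2^2(4i)}\Big)\Big(\sum_{j\ge0}\frac1{(j+2)^2}\Big)^2\Big(\sum_{m>2q}\binom mq^{-1}\Big)^2 .$$

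The second sum is below one. So is the first, by grouping $i$ in dyadic ranges. The third is at most $\sum_{m\ge5}\binom m2^{-1}=1/2$. □

## Appendix B. Counterexamples and the Wilks bound

Let $v(u)=2u-u^2$. For all large integers $K$ and all real $w$,

$$\sum_{k=1}^K K^{v(w2^k)}\le5K.\tag{5}$$

Indeed, at most two values $u=w2^k$ lie in $(1/2,2)$, and each contributes at most $K$. There are $O(\ln\ln K)$ values in $(1/(2\ln K),1/2]$, and each contributes at most $K^{3/4}$. Every other value contributes at most $e$.

**Proof of Theorem 2.** On $\{1,\dots,K\}$, take $F(k)=(2^k,4^k)$ and $\Theta=\mathbb R^2$. Let the data be uniform, which corresponds to $\theta=0$. For a set $J$ of times, put $\Lambda(J)=\sup_\theta\sum_{i\in J}\ln(Kp_\theta(Y_i))$. Then

$$G^{\rm GLR}_{s,t}=\Lambda([1,s])+\Lambda((s,t])-\Lambda([1,t]).$$

Let $k^*=\max_{i\in J}Y_i$. The family contains the density proportional to $K^{v(2^{k-k^*})}$. Since $v(1)=1$ and $v\ge0$ on $[0,1]$, (5) gives $\Lambda(J)\ge\ln K-|J|\ln5$.

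We now bound $\Lambda([1,t])$ from above. With probability tending to one as $K\to\infty$, the numbers $0,Y_1,\dots,Y_t,K$ are pairwise at distance at least $g=K/\ln K$. Work on this event, and let $k_1>k_2$ be the two largest observations. It suffices to consider $\theta$ with $\prod_ip_\theta(Y_i)\ge K^{-t}$, so that each $p_\theta(Y_i)\ge K^{-t}$.

Put $z=t\ln K$, $u=2^{k-k_1}$ and $u_2=2^{k_2-k_1}\le2^{-g}$. For some affine function $h$,

$$\ln p_\theta(k)-\ln p_\theta(k_2)=(u-u_2)h(u).$$

The left side is at most $z$ for every $k$, and at least $-z$ for $k=k_1$. Taking $k=k_1-1,\,k_1,\,k_1+1$ gives, for large $K$,

$$h(1/2)\le4z,\qquad|h(1)|\le2z,\qquad h(2)\le z.$$

Hence $|h|\le14z$ on $[0,1]$. For $k\le k_2$, it follows that $|\ln p_\theta(k)-\ln p_\theta(k_2)|\le14z2^{-g}\le1$, and thus $p_\theta(k)\le e^2/k_2\le e^2/g$. This applies to all observations but the largest, so

$$\Lambda([1,t])\le\ln K+(t-1)\ln(e^2\ln K).$$

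We conclude that $G^{\rm GLR}_{s,t}\ge\ln K-O(t\ln\ln K)$, which tends to infinity with $K$. □

**Proof of Remark 4.** Take one group of $m\ge2d$ indices. Let $(J_i,K_i)$ be i.i.d. uniform on $\{1,\dots,d\}\times\{1,\dots,K\}$, and set

$$f_i(\theta)=v(\theta_{J_i}2^{K_i})\ln K-\ln5 .$$

These functions are concave on $\mathbb R^d$, and $\mathbb Ee^{f_i(\theta)}\le1$ by (5). With a positive probability that does not depend on $K$, every value of $J_i$ occurs. On that event, take $\theta_j=2^{-\max\{K_i:\,J_i=j\}}$. Then at least $d$ of the $f_i(\theta)$ equal $\ln(K/5)$, and all are at least $-\ln5$. Removing fewer than $d$ terms at each end leaves at least $\ln K-m\ln5$, which is unbounded in $K$. □

**Proof of Theorem 14.** Put $\epsilon=(1-\lambda)/2$, $p=1-\epsilon$, $\eta=(1-\lambda)/11$ and $\rho(y)=\min(y^2,|y|)$. Then $p\epsilon\ge e\eta$ and $p-\eta\ge\lambda$.

The function $\ln(\epsilon+pe^y)-py$ vanishes at zero with its derivative, and its second derivative is at least $p\epsilon e^{-|y|}$. Since $|y|-1+e^{-|y|}\ge\rho(y)/e$, we get

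$$\ln(\epsilon+pe^y)\ge py+\eta\rho(y).\tag{6}$$

*Random blocks.* For an integer $j\ge2$, let $m=j^2q$. Give each index an independent label $\pi_i$, equal to $0$ with probability $\epsilon$ and otherwise uniform on $\{1,\dots,m\}$. Put $F_l=\sum_{i:\pi_i=l}f_i$ and

$$M_j=\mathbb E_\pi\sup_\theta\exp\mathsf S\big(F_1(\theta),\dots,F_m(\theta)\big).$$

Given the labels, the $F_l$ are independent and concave, with $\mathbb Ee^{F_l(\theta)}\le1$. Lemma 15 with one group gives $\mathbb EM_j\le\binom mq\le(ej^2)^q$.

*A pathwise lower bound.* Fix the functions and $\theta$. Let $y_i=f_i(\theta)$, and suppose that $T=\mathsf T(y)>0$. Divide the indices into the $q$ lowest, the $q$ highest, and the retained ones. Let $h>0$ be the largest retained value, and let $V$ be the sum of $\rho(y_i)$ over retained indices. Choose $j=1+\lceil(T+V)/q\rceil$, so that

$$(j-2)q<T+V\le(j-1)q.$$

Put $z_i=\min(y_i,h)$ and $Z_l=\sum_{i:\pi_i=l}z_i$. By monotonicity,

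$$\mathsf S(F(\theta))\ge\mathsf S(Z)\ge\sum_lZ_l-q(h+2)-\sum_l(Z_l-h-2)_+ .$$

Restrict to the event that the $q$ lowest indices have label $0$. Tilt the law of every other label by $\exp(z_i\mathbb I\{\pi_i\ne0\})$. Under the tilted law $\tilde{\mathbb P}$, these labels are independent. Label $i$ is nonzero with probability $w_i=pe^{z_i}/(\epsilon+pe^{z_i})$, and is then uniform. The normalizing factor is at least $pe^h$ for each of the highest indices, and is bounded below by (6) for the retained ones. Thus

$$M_j\ge(p\epsilon)^qe^{-2q}e^{pT+\eta V}\ \tilde{\mathbb E}\exp\Big(-\sum_l(Z_l-h-2)_+\Big).\tag{7}$$

*Large values.* Call an index *large* if it is among the $q$ highest, or is retained with $y_i>1$. There are at most $q+V\le jq\le m/2$ large indices. The probability that no two of them share a nonzero label is at least

$$\prod_{i<jq}(1-i/m)\ge e^{-(jq)^2/m}=e^{-q}.$$

On that event $Z_l\le h+R_l$, where $R_l$ is the sum of the retained values $y_i\le1$ with label $l$. The $R_l$ are independent of the event.

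*Small values.* For $s>0$ and $y\le1$ we have $e^{sy}-1-sy\le(e^s-s)\rho(y)$. For retained indices we also have $|w_i-p|\le\min(1,|y_i|)$. Hence, for those with $y_i\le1$,

$$w_i(e^{sy_i}-1)\le spy_i+e^s\rho(y_i).$$

Take $s=\ln j$. The retained values $y_i\le1$ sum to at most $T$, so $\ln\tilde{\mathbb E}e^{sR_l}\le(sT+jV)/m\le1$. Using $u_+\le e^{su}/(es)$, we obtain

$$\sum_l\tilde{\mathbb E}(R_l-2)_+\le\frac{m}{j^2\ln j}\le1.45q .$$

By Jensen's inequality, the last factor in (7) is at least $e^{-2.45q}$.

*Conclusion.* We have $pT+\eta V\ge\lambda T+\eta q(j-2)$ and $2\eta<0.19$. So (7) gives

$$e^{\lambda T}\le M_j\,(e^{3.64}/\eta)^qe^{-\eta qj}.$$

Sum over $j\ge2$, add one to cover the case $T\le0$, take the supremum over $\theta$, and take expectations. Since $j^2e^{-3\eta j/4}\le\eta^{-2}$,

$$\mathbb Ee^{\lambda W}\le1+\Big(\frac{e^{4.64}}{\eta^3}\Big)^q\sum_{j\ge2}e^{-\eta qj/4}\le1+\Big(\frac{4.7}\eta\Big)^{3q}\frac2\eta\le\Big(\frac{52}{1-\lambda}\Big)^{3q+1}.\qquad\square$$

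## Appendix C. Detection

### C.1. Delay bounds

**Choice of the scan.** Take $s=\tau$ and $t=\tau+n_1$. Let $g_k$ be the largest power of two not exceeding $\max(1,\varepsilon n_k/(3q))$. Use all $m_k$ blocks of that length contained in the corresponding segment.

If $g_k=1$, then $m_k=n_k$. Otherwise $(m_k-2q)g_k\ge n_k-(2q+2)g_k\ge(1-\varepsilon)n_k$. In both cases

$$N'_k:=(m_k-2q)g_k\ge N_k>0 .$$

Also $g_k>\varepsilon n_k/(6q)$. Hence $m_k<6q/\varepsilon$ and $\ln\binom{m_k}q\le q\ln(em_k/q)\le b$. Since $18q/\varepsilon\le e^b$, this scan satisfies

$$\kappa\le2b,\qquad c\le\bar c .$$

It is therefore enough to bound $\mathbb P(G<\bar c)$.

For $\beta\in(0,1)$ and $B\in\mathcal B_k$, put $f_B(\theta)=\beta(L_B(\theta)-L_B(\theta_k))$. Taking $\theta'_k=\theta_k$ in (2), and using $\mathsf T(-y)=-\mathsf T(y)$, gives

$$e^{-\beta G}\le\sup_\theta\exp\sum_k\mathsf T\big((f_B(\theta))_{B\in\mathcal B_k}\big).\tag{8}$$

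**Proof of Theorem 6.** Take $\beta=1-\alpha$. Apply Theorem 3 to (8), with two groups and $\varphi(u)=u$:

$$\mathbb Ee^{-\beta G}\le\exp\Big(4b-\beta\inf_\theta\sum_kN'_kD_{\alpha,k}(\theta)\Big).$$

Markov's inequality then gives $\mathbb P(G<\bar c)\le\gamma$. □

**Proof of Remark 11.** Fix $\zeta>0$. Take $n_0=\tau$ and $n_1=\lceil(1+\zeta)\ln(\tau/\delta)/\mathrm{KL}(P_1\|P_0)\rceil$. Then $N_0/N_1\to\infty$ and $\bar c\le(1+o(1))\ln(\tau/\delta)$.

Near-minimizers $\theta$ in Theorem 6 satisfy $D_\alpha(P_0\|P_\theta)\to0$. Since $D_\alpha(P_0\|P_\theta)\ge\frac\alpha2\|p_0-p_\theta\|_1^2$ (van Erven and Harremoës, 2014), they satisfy $\|p_\theta-p_0\|_1\to0$. Hölder's inequality gives

$$\Big|\int p_1^\alpha(p_\theta^{1-\alpha}-p_0^{1-\alpha})\Big|\le\|p_\theta-p_0\|_1^{1-\alpha}.$$

The infimum in Theorem 6 is therefore $(1+o(1))N_1D_\alpha(P_1\|P_0)$. As $D_\alpha\uparrow\mathrm{KL}$ when $\alpha\uparrow1$, we can fix $\alpha$ near one and $\varepsilon$ small so that the condition of Theorem 6 eventually holds, for each fixed $\gamma$. □

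### C.2. Comparison with other procedures

**Proof of Lemma 8.** Fix $\theta$, and let $\tau_1,\dots,\tau_M$ be the change times. The events that the first alarm falls in $(\tau_j,\tau_j+a_1]$ are disjoint. One of them thus has probability at most $\delta'/M$ under i.i.d. $P_\theta$. Under a change after that $\tau_j$, its complement has probability at most $\delta'+\gamma'$. Use this event as the test, ignoring the first $a_0-\tau_j$ observations. □

**Proof of Theorem 9(i).** Define $\beta$ by $\beta/(1-\beta)=\sqrt{5b/A}$. Put $c'=\bar c+5b/\beta$ and $\varphi(u)=(u-e^{-\beta c'})_+$.

Since $5b\ge2\kappa+\ln2$, the event $G<\bar c$ implies $e^{-2\kappa-\beta G}\ge2e^{-\beta c'}$. By (8) and Theorem 3,

$$\mathbb P(G<\bar c)\le e^{\beta c'}\sup_\theta\mathbb E_Q\big[e^{\beta Z_\theta}\mathbb I\{Z_\theta>-c'\}\big],$$

where $Q=P_0^{\otimes N'_0}\otimes P_1^{\otimes N'_1}$ and $Z_\theta=\ln\big(dP_\theta^{\otimes(N'_0+N'_1)}/dQ\big)$.

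Let $\phi\in[0,1]$ be the test of Definition 7 for $\theta$, applied to $a_k\le N'_k$ observations from each side. A change of measure gives

$$\mathbb E_Q\big[\phi\,e^{\beta Z_\theta}\mathbb I\{Z_\theta>-c'\}\big]\le e^{(1-\beta)c'-x}.$$

Hölder's inequality gives $\mathbb E_Q[(1-\phi)e^{\beta Z_\theta}]\le e^{-(1-\beta)y}$. Therefore

$$\mathbb P(G<\bar c)\le e^{c'-x}+e^{\beta c'-(1-\beta)y}.$$

With our choice of $\beta$, the two hypotheses read $x\ge c'+\ln(2/\gamma)$ and $(1-\beta)y\ge\beta c'+\ln(2/\gamma)$. Each term is thus at most $\gamma/2$. □

Part (ii) needs a converse to Chernoff's bound whose constants do not depend on the distributions.

**Lemma 16.** Let $P,P_0,P_1$ have positive densities $p,p_0,p_1$. Suppose that some test of $P^{\otimes(a_0+a_1)}$ against $P_0^{\otimes a_0}\otimes P_1^{\otimes a_1}$ has errors at most $e^{-x}$ and $e^{-y}$, where $x,y\ge(12/\varepsilon)^4$. If $N_k\ge(1+\varepsilon)a_k+288/\varepsilon^2$ for $k=0,1$, then for some $\alpha\in(0,1)$,

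$$\sum_kN_kD_\alpha(P_k\|P)\ge x+\frac\alpha{1-\alpha}\,y .$$

**Proof.** Suppose that no such $\alpha$ exists. Put $\eta=(\varepsilon/12)^2$, so that $x,y\ge\eta^{-2}$.

*An intermediate law.* Let $R_k$ have density $r_k\propto p_k^\alpha p^{1-\alpha}$, and put

$$u(\alpha)=\sum_kN_k\mathrm{KL}(R_k\|P),\qquad v(\alpha)=\sum_kN_k\mathrm{KL}(R_k\|P_k).$$

These functions are nonnegative and continuous on $(0,1)$, and

$$(1-\alpha)u+\alpha v=-\sum_kN_k\ln\int p_k^\alpha p^{1-\alpha}<(1-\alpha)x+\alpha y .$$

The middle expression tends to zero at both endpoints, by dominated convergence. So the open sets $\{u<x\}$ and $\{v<y\}$ are nonempty and cover $(0,1)$. By connectedness they intersect. Fix $\alpha$ in both.

*Truncation.* For an observation from $R_k$, let $U=\ln(r_k/p)$ and $V=\ln(r_k/p_k)$. Let $\chi(z)=z-1+e^{-z}\ge0$. Then $\mathbb E\chi(U)=\mathbb EU=:u_k$, and likewise for $V$.

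Call the observation *good* if $\chi(U)/x+\chi(V)/y\le\eta$, and let $\rho_k$ be the probability that it is not. Markov's inequality gives $\sum_kN_k\rho_k\le2/\eta$. Hence

$$N_k(1-\rho_k)\ge N_k-2/\eta\ge(1+\varepsilon)a_k .$$

Under $R=R_0^{\otimes a_0}\otimes R_1^{\otimes a_1}$, all observations are good with probability at least

$$\exp\Big(-\sum_k\frac{a_k\rho_k}{1-\rho_k}\Big)\ge e^{-2/\eta}.$$

Condition on this event. The observations remain independent.

*Mean and variance.* We have $z^2\le2\chi(z)$ for $z\le0$, and $z^2\le(2+z)\chi(z)\le(3+\chi(z))\chi(z)$ for $z\ge0$. Together with the Cauchy–Schwarz inequality, these give

$$\mathbb E[U;\text{good}]\le u_k+\sqrt{2u_k\rho_k},\qquad\mathbb E[U^2;\text{good}]\le(3+\eta x)u_k .$$

The conditional mean of $\sum_iU_i$ is therefore at most

$$\frac x{1+\varepsilon}+2\sqrt{x/\eta}\le(1-6\sqrt\eta)x+2\sqrt\eta\,x .$$

Its conditional variance is at most $(3+\eta x)x\le2\eta x^2$. By Chebyshev's inequality, with conditional probability at least $3/4$,

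$$\sum_iU_i\le(1-\sqrt\eta)x\le x-12/\eta .$$

In the same way, $\sum_iV_i\le y-12/\eta$ with conditional probability at least $3/4$.

*Contradiction.* The event $\mathcal E$ on which both bounds hold has $R(\mathcal E)\ge\frac12e^{-2/\eta}$. Split $\mathcal E$ according to the decision of the test, and change measure on each part. This gives

$$R(\mathcal E)\le e^{x-12/\eta}e^{-x}+e^{y-12/\eta}e^{-y}=2e^{-12/\eta}.$$

The two bounds are incompatible. □

**Proof of Theorem 9(ii).** Let $W_0,W_1$ be as in (4). Fix $\theta$ and $\alpha$, and put $\bar\theta_k=\alpha\theta_k+(1-\alpha)\theta\in\Theta$. In an exponential family,

$$\ell(\bar\theta_k)=\alpha\ell(\theta_k)+(1-\alpha)\ell(\theta)+(1-\alpha)D_{\alpha,k}(\theta).$$

Let $S_k=\mathsf T((L_B(\theta)-L_B(\theta_k))_{B\in\mathcal B_k})$. The blocks of a window have equal length, so the equivariance of $\mathsf T$ gives

$$W_k\ge\mathsf T\big((L_B(\bar\theta_k)-L_B(\theta_k))_B\big)=(1-\alpha)\big(S_k+N'_kD_{\alpha,k}(\theta)\big).$$

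Consequently

$$\mathsf T\big((L_B(\bar\theta_k)-L_B(\theta))_B\big)=-\alpha S_k+(1-\alpha)N'_kD_{\alpha,k}(\theta)\ge N'_kD_{\alpha,k}(\theta)-\frac\alpha{1-\alpha}W_k .$$

Taking $\theta'_k=\bar\theta_k$ in (2) yields

$$G\ge\inf_\theta\sup_\alpha\Big\{\sum_kN_kD_{\alpha,k}(\theta)-\frac\alpha{1-\alpha}(W_0+W_1)\Big\}.$$

By (4), $W_0+W_1\le y$ with probability at least $1-\gamma$. On that event, Lemma 16 applied to each $P=P_\theta$ gives $G\ge x\ge\bar c$. □

**Proof of Corollary 10.** The interval $[a_0/2,a_0]$ contains $M=\lfloor a_0/(2a_1)\rfloor+1$ integers that are $a_1$ apart. By Lemma 8, the change is $(x,y)$-testable with $(a_0,a_1)$ observations, for $x=\ln(M/\delta')$ and $y=\ln(1/(2\delta'))$.

Apply Theorem 9(ii) with $\varepsilon/3$ in place of $\varepsilon$, and with $\gamma=\delta$, $n_0=\tau$ and $n_1=\lceil(1+\varepsilon)a_1+Cd\rceil$. We have $(1-\varepsilon/3)(1+\varepsilon)\ge1+\varepsilon/3$ and $q\le2d$. So the conditions on $N_k$, on $y$ and on $\min(x,y)$ hold once $C$ is large enough in terms of $\varepsilon$.

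It remains to check that $x\ge\bar c$. For $\tau\in[T',2T']$ and $C\ge2$,

$$\frac\tau{\min(n_0,n_1)}\le2\max\Big(1,\frac{a_0}{a_1}\Big)\le4M,\qquad\tau+n_1\le4Cd\,(a_0+a_1).$$

It follows that

$$\bar c-x\le\ln4+6\ln\log_2(4Cd)+14d\ln(51/\varepsilon)-Cd .$$

This is negative for all $d\ge1$ when $C$ is large enough in terms of $\varepsilon$. □
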